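\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Dubins tours through ordered waypoints in space]{NP-Hardness and Hidden Convexity for Dubins Tours Through Ordered Waypoints in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous part of the Dubins traveling salesman problem in dimension $d\geq3$, that is, the problem of finding a shortest curve with minimum turning radius $\rho$ through $n$ waypoints in a prescribed order. We prove that solving this problem exactly, or to high precision, is NP-hard, however far apart the waypoints are required to be. Under the exponential time hypothesis, it takes time exponential in $n$. The hardness disappears when the curve has one dimension to spare. If the waypoints lie in a hyperplane and consecutive ones are at least $16\rho$ apart, then a shortest open path, or a shortest closed tour when $n$ is even, is given by a single convex program, whatever the number of sharp turns. It can be found to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. We obtain the same running time for waypoints in any position, provided that consecutive ones are more than $2\sqrt2\rho$ apart and no turn is close to a reversal.
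\end{abstract}
\maketitle

\section{Introduction}
A curve in $\R^d$, parametrised by arc length, is \emph{admissible} if its unit tangent vector is $\rho^{-1}$-Lipschitz, where $\rho>0$ is the minimum turning radius. A \emph{route} through the waypoints $x_1,\ldots,x_n$ is an admissible curve which visits them in this order. It is either an open \emph{path}, with free initial and final directions, or a closed \emph{tour}. The unit tangent $u_i$ at $x_i$ is the \emph{heading}, and the part between consecutive waypoints is a \emph{leg}. Finding a shortest route is what remains of the Dubins traveling salesman problem once the order has been chosen. For aerial and underwater vehicles the natural dimension is three.

In the plane, a shortest leg has type $CSC$ or $CCC$, where $C$ is an arc of radius $\rho$ and $S$ is a segment \cite{Dubins}. For consecutive waypoints at least $4\rho$ apart, Goaoc, Kim and Lazard \cite{Goaoc} reduce the planar problem to $2^k$ convex programs, where $k$ is the number of sharp turns. Kirszenblat, Ayala and Rubinstein \cite{KAR} model the tour as an elastic band threaded through pivoting pairs of disks. They run gradient descent on the headings, and try every way of flipping the headings at the sharp turns. Other planar work gives approximation algorithms, lower bounds, necessary conditions and mixed-integer methods \cite{Lee,Manyam,Kaya,Montez}. In space, Sussmann \cite{Sussmann} described the shortest single legs, which may be helicoidal. The published hardness results that we know of rely on a free visiting order \cite{LeNy} or on obstacles \cite{Reif}.

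We ask whether the exponential search at sharp turns can be avoided in space. The answer depends on whether the waypoints span the space. In algorithmic statements, $\rho=1$, the coordinates are rational, and time is measured in bit operations.

\begin{theorem}\label{the:hard}
Fix $d\geq3$ and $s>0$. Given waypoints in $\R^d$, any two at least $s\rho$ apart, and a rational number $B$, it is NP-hard to decide whether there is a route of length at most $B$. This holds for paths and for tours, with $n$ of either prescribed parity. Under the exponential time hypothesis, no algorithm decides this in time $2^{o(n)}$ times a polynomial in the input size.
\end{theorem}

\begin{theorem}\label{the:convex}
Let the waypoints lie in a hyperplane of $\R^d$, with consecutive ones at least $16\rho$ apart. Consider paths, or tours with $n$ even. The length of a shortest route in $\R^d$ is the minimum of a convex function on a product of $n$ balls. A route whose length is within $\epsilon$ of this minimum can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
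\end{theorem}

Thus the shortest path through widely spaced waypoints of $\R^3$ is hard to find in $\R^3$ and easy to find in $\R^4$. For coplanar waypoints it is easy to find in $\R^3$, and it may leave their plane (Remark \ref{rem:leave}).

Our third result locates the difficulty. Write $\Delta_i=x_{i+1}-x_i$, $D_i=|\Delta_i|$ and $\omega_i=\arcsin(2\rho/D_i)$. Call $x_i$ a \emph{hairpin} if $\angle x_{i-1}x_ix_{i+1}\leq\omega_{i-1}+\omega_i$. When all $D_i\geq4\rho$, the angle at a hairpin is at most $\pi/3$.

\begin{theorem}\label{the:hairpin}
Let $d\geq2$. If consecutive waypoints in $\R^d$ are more than $2\sqrt2\rho$ apart and there is no hairpin, then a path or tour whose length is within $\epsilon$ of the minimum can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

The proofs are guided by the mechanical model of \cite{KAR}. In the plane, a reversal can be made clockwise or anticlockwise. In space, its semicircle can swing around the line of travel, so that a zigzag behaves like a chain of coupled rotors. We show that such a chain can carry a running product and choose, at each stage, whether to multiply or divide. Storing a running total in a continuous variable is a familiar source of hardness for sparse nonconvex programs; see \cite{Bienstock}. The issue here is to do so with the one interaction that the geometry supplies. With a spare dimension, each heading can be confined to a hemisphere and described by its projection. We borrow this change of variables from work of Sandier and Shafrir on harmonic maps \cite{Sandier}.

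The results have limits. The hardness is numerical: the reduction uses exponentially large coordinates and an exponentially small gap, and does not exclude running times polynomial in $1/\epsilon$. The constant $16$ has not been optimised, and Theorem \ref{the:convex} does not cover tours with $n$ odd.

In Section \ref{sec:leg}, we derive a formula for the length of a leg. In Section \ref{sec:convex}, we prove Theorem \ref{the:convex}. In Section \ref{sec:chain}, we construct a hard chain of rotors, and in Section \ref{sec:reduction}, we realise it by waypoints and prove Theorem \ref{the:hard}. Theorem \ref{the:hairpin} is proved in Section \ref{sec:hairpin}. From now on, $\rho=1$.

\section{Computing the length of a leg}\label{sec:leg}
For $c\in[-1,1]$, define
\[
t(c)=\begin{cases}\sqrt{(1-c)/(1+c)},&c\geq-\frac12,\\ \sqrt3-\frac34(c+\frac12),&c<-\frac12,\end{cases}
\qquad\qquad \phi(c)=\int_c^1t(s)\,ds.
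\]
Then $0\leq t<\tau:=2.11$. For $0\le\alpha\leq2\pi/3$ we have $t(\cos\alpha)=\tan(\alpha/2)$ and $\phi(\cos\alpha)=\alpha-\sin\alpha$. The derivative of $\sqrt{(1-c)/(1+c)}$ is $-1/((1+c)\sqrt{1-c^2})$, which is at most $-4/(3\sqrt3)<-3/4$. Hence $\phi(\cos\alpha)\leq\alpha-\sin\alpha$ for all $\alpha\in[0,\pi]$, and
\begin{equation}\label{eq:strong}
\phi(\tilde c)\geq\phi(c)-t(c)(\tilde c-c)+\tfrac38(\tilde c-c)^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
(1-c^2)\phi''(c)+c\,t(c)\leq1,
\end{equation}
since the left side equals $\sqrt{1-c^2}$ for $c>-1/2$ and is at most $3/4$ for $c<-1/2$. If $u$ is a unit vector and $p$ moves along a great circle at unit speed, then $c=p\cdot u$ satisfies $\ddot c=-c$ and $\dot c^2\leq1-c^2$. So $\phi(p\cdot u)$ has a Lipschitz derivative, and its second derivative lies in $[-\tau,1]$.

Consider legs with chord $\Delta$, initial heading $u$ and final heading $u'$. Put $D=|\Delta|$ and $e=\Delta/D$. For a unit vector $p$, let
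\[
\Psi(p)=p\cdot\Delta+\phi(p\cdot u)+\phi(p\cdot u'),
\]
and abbreviate $c=p\cdot u$, $c'=p\cdot u'$, $t=t(c)$ and $t'=t(c')$. A prime on these symbols always refers to the far end of the leg.

\begin{lemma}\label{lem:lower}
Suppose that $p\cdot\Delta\geq2$. Then every such leg has length at least $\Psi(p)$. If in addition $c,c'\geq-1/2$ and $\Delta-tu-t'u'$ is a multiple of $p$, then a leg of type $CSC$ has length $\Psi(p)$.
\end{lemma}

\begin{proof}
Let $\theta(s)$ be the angle between $p$ and the tangent of a leg of length $\ell$. It is $1$-Lipschitz. Denote its end values by $\alpha,\alpha'$ and its minimum by $\mu$. As $\int\cos\theta=p\cdot\Delta>0$, we have $\mu<\pi/2$. Put $k=1/\cos\mu$, so that $1-k\cos\theta\geq0$. Then
\begin{align*}
\ell-k\,p\cdot\Delta&\geq\int(1-k\cos\theta)\,|\dot\theta|\,ds\\
&\geq\alpha-k\sin\alpha+\alpha'-k\sin\alpha'+2(\tan\mu-\mu).
\end{align*}
It follows that
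\[
\ell\geq p\cdot\Delta+(\alpha-\sin\alpha)+(\alpha'-\sin\alpha')+(k-1)(p\cdot\Delta-\sin\alpha-\sin\alpha')\geq\Psi(p).
\]
Under the additional hypotheses, the arcs of unit radius turning from $u$ to $p$ and from $p$ to $u'$ have chords $t(u+p)$ and $t'(p+u')$. What remains of $\Delta$ is $rp$, where $r=p\cdot\Delta-\sin\alpha-\sin\alpha'\geq0$. The two arcs and a segment therefore form a leg of length $\alpha+r+\alpha'=\Psi(p)$.
\end{proof}

Define $\lambda(u,u')=\max_{|p|=1}\Psi(p)$. We write $\Psi_i$ and $\lambda_i$ when the chord is $\Delta_i$. With $\phi^*(s)=\min_c(\phi(c)+sc)$, convexity gives $\phi(c)=\max_{0\leq s\leq\tau}(\phi^*(s)-sc)$, and so
\begin{equation}\label{eq:gram}
\lambda(u,u')=\max_{0\leq s,s'\leq\tau}\bigl(|\Delta-su-s'u'|+\phi^*(s)+\phi^*(s')\bigr).
\end{equation}
Thus $\lambda$ depends only on $D$, $\Delta\cdot u$, $\Delta\cdot u'$ and $u\cdot u'$. It is nondecreasing in $u\cdot u'$, and is unchanged if the ambient space is enlarged.

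\begin{lemma}\label{lem:leg}
Let $D\geq16$. The maximiser of $\Psi$ is the unique unit vector $p$ such that
\begin{equation}\label{eq:balance}
\Delta=Rp+tu+t'u'\quad\text{for some }R>0.
\end{equation}
It satisfies $R\geq D-2\tau$ and $p\cdot\Delta>7$. Every leg has length at least $\lambda(u,u')$, and this length is attained if $c,c'\geq-1/2$.
\end{lemma}

\begin{proof}
Let $p$ be a maximiser and $w=\Delta-tu-t'u'\neq0$. By convexity of $\phi$, we have $\Psi(q)\geq\Psi(p)+(q-p)\cdot w$ for every unit vector $q$. Hence $p=w/|w|$, which is \eqref{eq:balance}. Any solution of \eqref{eq:balance} is a critical point of $\Psi$ with $R\geq D-2\tau$ and $p\cdot\Delta\geq D-4\tau>7$. On the convex cap $p\cdot\Delta\geq7$, the second derivative of $\Psi$ along great circles is at most $-7+2=-5$. So the solution is unique. Now apply Lemma \ref{lem:lower}.
\end{proof}

\begin{remark}
The gradient of $\lambda$ with respect to $u$ is $-t(p-cu)$, which has norm $1-\cos\alpha$ for an arc of length $\alpha\leq2\pi/3$. This is the spatial form of the torque in \cite{KAR}, and $p$ is the tension in the band.
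\end{remark}

We also record the least cost of a corner. If the unit vectors $p,q$ make an angle $\psi$, then, since $\phi$ is convex and decreasing,
\begin{equation}\label{eq:corner}
g(p,q):=\min_{|u|=1}\bigl(\phi(p\cdot u)+\phi(q\cdot u)\bigr)=2\phi\bigl(\tfrac12|p+q|\bigr)=\psi-2\sin\tfrac\psi2.
\end{equation}
For $p\neq-q$, the only minimiser is the bisector $(p+q)/|p+q|$.

\section{Convexity for waypoints in a hyperplane}\label{sec:convex}
The main step is a lower bound on the change in $\lambda$ which is valid for changes of heading of any size.

\begin{proposition}\label{pro:key}
Let $D\geq16$, and let $p,R,t,t'$ be associated with $(u,u')$ by \eqref{eq:balance}. For all unit vectors $\tilde u=u+\delta$ and $\tilde u'=u'+\delta'$,
\[
\lambda(\tilde u,\tilde u')\geq\lambda(u,u')-p\cdot(t\delta+t'\delta')+\frac{(t|\delta|-t'|\delta'|)^2}{2R}.
\]
\end{proposition}

\begin{proof}
Put $v=t\delta+t'\delta'$. Define $\tilde R>0$ and a unit vector $\tilde p$ by
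\[
\tilde R\tilde p=\Delta-t\tilde u-t'\tilde u'=Rp-v.
\]
Let $\tilde c=\tilde p\cdot\tilde u$, $\tilde c'=\tilde p\cdot\tilde u'$, $\sigma=\tilde R-R$ and $b=\max(|\tilde c-c|,|\tilde c'-c'|)$. Test the maximum defining $\lambda(\tilde u,\tilde u')$ at $\tilde p$ and apply \eqref{eq:strong}. Since $\tilde R^2=R^2-2Rp\cdot v+|v|^2$, we obtain
\[
\lambda(\tilde u,\tilde u')-\lambda(u,u')\geq\sigma+\tfrac38b^2=-p\cdot v+\frac{|v|^2-\sigma^2+\frac34Rb^2}{2R}.
\]
Set $G=|v|^2-(t|\delta|-t'|\delta'|)^2=2tt'(|\delta||\delta'|+\delta\cdot\delta')\geq0$. It suffices to show that
\begin{equation}\label{eq:goal}
\sigma^2\leq G+\tfrac34Rb^2.
\end{equation}

The vector $2(e\cdot\delta')e-\delta'$ has norm $|\delta'|$. Taking its inner product with $\delta$ gives
\begin{equation}\label{eq:G}
G\geq4(e\cdot t\delta)(e\cdot t'\delta').
\end{equation}
Next, subtract the identity $|\Delta-t'u'|^2=R^2+2Rtc+t^2$ from the identity $|\Delta-t'\tilde u'|^2=\tilde R^2+2\tilde Rt\tilde c+t^2$, and do the same at the other end. This yields
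\begin{equation}\label{eq:two}
\begin{aligned}
-\Delta\cdot t'\delta'&=S\sigma+tR(\tilde c-c),&\quad S&=\tfrac12(R+\tilde R)+t\tilde c,\\
-\Delta\cdot t\delta&=S'\sigma+t'R(\tilde c'-c'),&\quad S'&=\tfrac12(R+\tilde R)+t'\tilde c'.
\end{aligned}
\end{equation}
With $A=|\Delta-t'\tilde u'|$, we have $\tilde R\leq A+t$, so
\[
\tilde R+2t\tilde c=(A^2-t^2)/\tilde R\geq A-t\geq D-2\tau.
\]
Hence $S$, and likewise $S'$, is at least $S_0=\frac12(R+D)-\tau$.

If $S_0|\sigma|>\tau Rb$, then both left sides in \eqref{eq:two} have the sign of $\sigma$ and absolute value at least $S_0|\sigma|-\tau Rb$. By \eqref{eq:G}, we therefore have $S_0|\sigma|\leq\frac D2\sqrt G+\tau Rb$ in all cases. As $\frac43\tau^2<6$, the Cauchy--Schwarz inequality gives
\[
S_0^2\sigma^2\leq\bigl(\tfrac14D^2+6R\bigr)\bigl(G+\tfrac34Rb^2\bigr).
\]
Finally, $S_0^2-\frac14D^2-6R$ is increasing in $R$ for $R\geq D-2\tau$. At $R=D-2\tau$ it equals $(D-4.22)^2-\frac14D^2-6(D-4.22)$, which exceeds $4$ at $D=16$ and increases with $D$. This proves \eqref{eq:goal}.
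\end{proof}

A first consequence is a test of global optimality, valid for waypoints in any position. Call a route \emph{balanced} if it consists of segments and arcs of unit radius, with one arc for each waypoint, and $x_i$ is the midpoint of its arc. We require the length $2\alpha_i$ of that arc to be at most $4\pi/3$, and to be zero at the ends of a path.

\begin{corollary}
Let all $D_i\geq16$. For a balanced route, put $t_i=\tan(\alpha_i/2)$, and let $R_i$ be $t_i+t_{i+1}$ plus the length of the $i$th segment. If the quadratic form
\[
Q(z)=\sum_it_i\cos\alpha_i\,z_i^2+\sum_i\frac{(t_iz_i-t_{i+1}z_{i+1})^2}{2R_i}
\]
is positive semidefinite, then the route is shortest, in $\R^d$ and in every larger space.
\end{corollary}

\begin{proof}
The directions $p_i$ of the segments satisfy \eqref{eq:balance}, and $p_{i-1}+p_i=2\cos\alpha_i\,u_i$. Let a competitor have headings $u_i+\delta_i$, so that $2u_i\cdot\delta_i=-|\delta_i|^2$. Summing Proposition \ref{pro:key} over the legs shows that it is longer by at least $Q(|\delta_1|,\ldots,|\delta_n|)$.
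\end{proof}

Now suppose that the waypoints lie in a hyperplane $H$ through the origin, with unit normal $\nu$. Let $\mathbb B$ be the closed unit ball of $H$. For $y\in\mathbb B$, let $y^\pm=y\pm\sqrt{1-|y|^2}\,\nu$. Define
\[
F(y_1,\ldots,y_n)=\sum_i\lambda_i(y_i^+,y_{i+1}^-),
\]
where the sum is over the legs.

\begin{proposition}\label{pro:convex}
If all $D_i\geq16$, then $F$ is convex on $\mathbb B^n$.
\end{proposition}

\begin{proof}
We treat one summand. Let $u=y+z\nu$ and $u'=y'-z'\nu$ be unit vectors with $y,y'\in H$ and $z,z'>0$. Put $\beta=p\cdot\nu$. The normal component of \eqref{eq:balance} reads $R\beta=t'z'-tz$. Using $2|\delta||\delta'|\leq(z'/z)|\delta|^2+(z/z')|\delta'|^2$, we find
\[
\frac{(t|\delta|-t'|\delta'|)^2}{2R}\geq-\frac{t\beta}{2z}|\delta|^2+\frac{t'\beta}{2z'}|\delta'|^2=\frac{t\beta}{z}\,u\cdot\delta-\frac{t'\beta}{z'}\,u'\cdot\delta'.
\]
Proposition \ref{pro:key} now gives
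\[
\lambda(\tilde u,\tilde u')\geq\lambda(u,u')-t\Bigl(p-\frac\beta zu\Bigr)\cdot\delta-t'\Bigl(p+\frac\beta{z'}u'\Bigr)\cdot\delta'.
\]
Both vectors in parentheses lie in $H$. So the right side is an affine function of the projections of $\tilde u$ and $\tilde u'$ to $H$. The summand is continuous and has a supporting affine function at every interior point of $\mathbb B^2$. It is therefore convex.
\end{proof}

Let $u_1,\ldots,u_n$ be unit vectors in any euclidean space containing $H$, with projections $y_i$ to $H$. Then $u_i\cdot u_{i+1}\geq y_i^+\cdot y_{i+1}^-$, and \eqref{eq:gram} gives
\begin{equation}\label{eq:relax}
\sum_i\lambda_i(u_i,u_{i+1})\geq F(y).
\end{equation}
For a path, or a tour with $n$ even, equality holds for the \emph{alternating lift} $y_1^+,y_2^-,y_3^+,\ldots$. We must still show that near the minimum this value is the length of a route.

\begin{lemma}\label{lem:exact}
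Under the hypotheses of Theorem \ref{the:convex}, if $F(y)\leq\min F+10^{-12}$, then there is a route of length $F(y)$ whose headings are the alternating lift of $y$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:leg}, it suffices to show that $c\geq-1/2$ at each end of each leg. Suppose that this fails for a leg at $x_i$. Add a new dimension, with unit vector $\nu_1$, and replace $u_i$ by $u(\theta)=\cos\theta\,u_i+\sin\theta\,\nu_1$. For either leg at $x_i$, equation \eqref{eq:balance} gives $p\cdot\nu_1=-t\sin\theta/R$. Also $\dot u=(\nu_1-u\sin\theta)/\cos\theta$. Since the maximiser $p$ is unique, the envelope theorem yields
\[
\frac{d\lambda}{d\theta}=-t\,p\cdot\dot u=t\Bigl(c+\frac tR\Bigr)\tan\theta,
\]
where $c$, $t$ and $R\geq11.78$ are evaluated at $\theta$.

We always have $t(c+t/R)\leq0.48$. Indeed, for $c\geq0$ this quantity is at most $c\sqrt{1-c}+1/R$, and for $c<0$ it is at most $\tau^2/R$. If $c\leq-0.49$, then $t\geq1.7$ and $t/R\leq0.18$, so that $t(c+t/R)\leq-0.52$.

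The rotation changes $\Psi$ by at most $\tau\theta$. By the strong concavity in the proof of Lemma \ref{lem:leg}, it moves $p$ by at most $2\sqrt\theta$. Hence the offending leg has $c\leq-0.49$ for all $\theta\in[0,10^{-5}]$. Over this interval, $\sum_j\lambda_j$ falls by at least $0.04\int\tan\theta\,d\theta\geq2\cdot10^{-12}$. It ends below $\min F$, contrary to \eqref{eq:relax}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:convex}]
Every route has length at least $\min F$, by Lemma \ref{lem:leg} and \eqref{eq:relax}. This length is attained by Lemma \ref{lem:exact}, and $F$ is convex by Proposition \ref{pro:convex}.

To evaluate $F$ at a rational point, observe that for each leg the numbers $R>0$, $t$, $t'$, $c$ and $c'$ form the unique solution of
\begin{gather*}
R^2=|\Delta-tu-t'u'|^2,\qquad t=t(c),\qquad t'=t(c'),\\
Rc=\Delta\cdot u-t-t'u\cdot u',\qquad Rc'=\Delta\cdot u'-t'-tu\cdot u'.
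\end{gather*}
This is a semialgebraic system of constant size, whose coefficients are algebraic of bounded degree. It can be solved to any given number of bits in polynomial time \cite{BPR}, and then $\lambda=R+tc+t'c'+\phi(c)+\phi(c')$.

We use the following form of the ellipsoid method \cite[Section 4.3]{GLS}. Given a ball inside a convex body, a ball containing it, and a polynomial-time weak membership test, one can weakly optimise a linear function over the body, with tolerance $\epsilon$, in time polynomial in the size of these data and $\log(1/\epsilon)$. Apply this to
\[
\Bigl\{(y,s):y\in\mathbb B^n,\ F(y)\leq s\leq\sum_iD_i+2\pi n+2\Bigr\}.
\]
The two balls are supplied by the bounds $D_i\leq\lambda_i\leq D_i+2\pi$. Each $\lambda_i$ is $\tau$-Lipschitz in each heading, so $F$ is H\"older continuous with exponent $1/2$ and constant $O(n)$. We may therefore round the output into $\mathbb B^n$ and obtain $y$ with $F(y)\leq\min F+\min(\epsilon,10^{-12})$. Lemma \ref{lem:exact} gives the route, and the system above describes its legs.
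\end{proof}

\section{A hard chain of rotors}\label{sec:chain}
A \emph{chain} is given by rational couplings $J_1,\ldots,J_{N-1}>0$ and rational fields $h_1,\ldots,h_N\in\R^{k+1}$. Its energy is the function
\begin{equation}\label{eq:energy}
E(w)=\sum_{i=1}^{N-1}J_i|w_i+w_{i+1}|^2+\sum_{i=1}^Nh_i\cdot w_i
\end{equation}
of unit vectors $w_1,\ldots,w_N\in\R^{k+1}$, which we call \emph{rotors}. For $k=0$ it can be minimised by dynamic programming. In this section we fix $k\geq1$ and show that minimising it is hard. We begin with a device which multiplies or divides by $a$. It contains one term that is not of the permitted form, which we will remove later.

\begin{lemma}\label{lem:gadget}
Let $a\geq2$, $K=(a^2-1)/(4a)$ and $P=(a+1)/(a-1)$. For unit vectors $z=(\xi,1-Z)$, $z'=(\xi',1-Z')$ and $w=(\chi,\zeta)$ in $\R^k\times\R$, put
\[
W_a(z,w,z')=K|\chi|^2+w\cdot(z-z')+P(Z+Z').
\]
Then $W_a\geq a^{-2}\min_\pm|\xi'+a^{\pm1}\xi|^2$. If $\xi'=-a^{\pm1}\xi$, $Z,Z'\leq1$ and $|\xi|,|\xi'|\leq\beta\leq1/4$, then $W_a\leq12\beta^4$ for some $w$.
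\end{lemma}

\begin{proof}
Completing the square in $\chi$ and using $|\zeta|\leq1$ gives
\[
W_a\geq P(Z+Z')-|Z-Z'|-\frac{|\xi-\xi'|^2}{4K}.
\]
As $P>1$, the right side is increasing in $Z$ and $Z'$. Since $2Z=|\xi|^2+Z^2$, we may replace $Z$ by $|\xi|^2/2$, and likewise $Z'$. This gives
\begin{align*}
2(a^2-1)W_a&\geq(a^2+1)(|\xi|^2+|\xi'|^2)+4a\,\xi\cdot\xi'-(a^2-1)\bigl||\xi|^2-|\xi'|^2\bigr|\\
&=2\min\bigl(|a\xi+\xi'|^2,|\xi+a\xi'|^2\bigr),
\end{align*}
which proves the first claim.

For the second, take $\chi=(\xi'-\xi)/(2K)$ and give $\zeta$ the sign of $Z-Z'$. We have $K\geq3/8$, $P\leq3$ and $Z,Z'\leq\beta^2$. The first step above loses at most $|\chi|^2|Z-Z'|\leq8\beta^4$. The second loses at most $(P+1)(Z^2+Z'^2)/2\leq4\beta^4$.
\end{proof}

\begin{proposition}\label{pro:chain}
From a $3$-CNF formula one can compute in polynomial time a chain and rational numbers $E_0<E_1$, such that $\min E\leq E_0$ if the formula is satisfiable and $\min E\geq E_1$ otherwise. The number $N$ is at most linear in the number of clauses and may be given either parity. The sums $\sum_{j<i}(-1)^j/J_j$, for $1\leq i\leq N$, may be taken to be distinct.
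\end{proposition}

\begin{proof}
\emph{Step 1: products.} We pass through the product partition problem \cite{Ng}, recalling standard reductions in order to track the size. Take one element for each variable, each clause and each occurrence of a literal. For each variable and truth value, take the set consisting of the variable and the occurrences which that value makes false. For each occurrence, take its singleton and the pair which it forms with its clause. The formula is satisfiable if and only if some of these sets partition the elements.

Label the elements by distinct small primes, with product $Q$. Represent each set by the product of its labels, and let $T$ be the product of the numbers so obtained. Append $rT$ and $rQ^2$, where $r$ is a new prime, and call the resulting list $a_1,\ldots,a_m$. In a division of the list into two parts of equal product, the last two numbers must be separated, and the numbers accompanying $rT$ must have product $Q$. So the formula is satisfiable if and only if
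\begin{equation}\label{eq:product}
\prod_ja_j^{s_j}=1\quad\text{for some }s\in\{-1,1\}^m.
\end{equation}

\emph{Step 2: carrying the product.} Put
\[
A=\prod_ja_j,\qquad q=14m^2A^4,\qquad\delta=\frac{2q}{1+q^2},\qquad\gamma=\frac{\delta^2}{m^2A^4}.
\]
Let $b_1,\ldots,b_k$ be the standard basis of $\R^k$. Fix the rational unit vectors $z_0$ and $z_m$ with $\xi_0=\delta b_1$, $\xi_m=(-1)^m\delta b_1$ and positive last coordinates. Consider
\[
W=\sum_{j=1}^mW_{a_j}(z_{j-1},w_j,z_j).
\]
If \eqref{eq:product} holds, take $\xi_j=-a_j^{s_j}\xi_{j-1}$. Lemma \ref{lem:gadget} gives $\min W\leq12m(A\delta)^4\leq\gamma/4$.

Conversely, for any configuration the lemma gives signs $s_j$ with $|\xi_j+a_j^{s_j}\xi_{j-1}|\leq a_j\sqrt W$. Propagating these errors from $\xi_0$ to $\xi_m$, we obtain
\[
\delta\,\Bigl|1-\prod_ja_j^{s_j}\Bigr|\leq mA\sqrt W.
\]
If \eqref{eq:product} fails, the left side is at least $\delta/A$, and so $\min W\geq\gamma$.

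\emph{Step 3: removing the terms $K_j|\chi_j|^2$.} Let $M$ be a large integer. Replace $w_j$ by rotors $w_{j,0},\ldots,w_{j,k}$, and replace the $j$th summand of $W$ by
\[
K_j\sum_{l=1}^k\bigl|M(w_{j,l}-w_{j,l-1})+b_l\bigr|^2+w_{j,0}\cdot z_{j-1}-w_{j,k}\cdot z_j+P_j(Z_{j-1}+Z_j).
\]
Call the new sum $\hat W$. Given $w_j$, set $w_{j,0}=w_j$ and let $w_{j,l}$ be the normalisation of $w_{j,l-1}-b_l/M$. The $l$th square is then $(b_l\cdot w_j)^2+O(1/M)$. Hence $\min\hat W\leq\min W+O(mA/M)$.

Conversely, suppose that $\hat W\leq1$. The terms other than the squares sum to at least $-2m$, so each square is at most $8m$, and $|w_{j,l}-w_{j,l-1}|\leq4m/M$. The vector $\frac12(w_{j,l}+w_{j,l-1})$ has norm at most $1$ and is orthogonal to $w_{j,l}-w_{j,l-1}$. So the $l$th square is at least
\[
\bigl(b_l\cdot\tfrac12(w_{j,l}+w_{j,l-1})\bigr)^2=(b_l\cdot w_{j,0})^2+O(m/M).
\]
Taking $w_j=w_{j,0}$ shows that $\hat W\geq\min W-O(m^2A/M)$. Choose $M$, with polynomially many bits, so that both errors are at most $\gamma/8$. Then $\min\hat W\leq3\gamma/8$ in the satisfiable case and $\min\hat W\geq7\gamma/8$ otherwise.

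\emph{Step 4: the standard form.} List the rotors as $w_{1,0},\ldots,w_{1,k},z_1,w_{2,0},\ldots,w_{m,k}$. On unit vectors, $\hat W$ is an affine function plus a nonzero multiple of the inner product of each consecutive pair. By changing the signs of rotors one after another, we make these multiples positive. Up to a rational constant, $\hat W$ then has the form \eqref{eq:energy}. Appending a rotor with zero field changes the parity of $N$ and leaves the minimum unchanged.

Finally, perturb $J_1,J_2,\ldots$ in turn by at most $\gamma/(32N)$. Among $N$ equally spaced choices, at least one makes the next alternating sum differ from the earlier ones. The energy changes by at most $\gamma/8$, so a gap of $\gamma/4$ remains.
\end{proof}

\section{Realising a chain by waypoints}\label{sec:reduction}
We first expand the length of a long leg. Put $o=t(e\cdot u)\,(u-(e\cdot u)e)$, and define $o'$ in the same way from $u'$.

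\begin{lemma}\label{lem:expand}
Uniformly in the headings, for $D\geq16$,
\[
\lambda(u,u')=D+\phi(e\cdot u)+\phi(e\cdot u')+\frac{|o+o'|^2}{2D}+O(D^{-2}).
\]
\end{lemma}

\begin{proof}
Write $p=\cos\omega\,e+\sin\omega\,v$, where $v$ is a unit vector orthogonal to $e$. By \eqref{eq:balance}, the maximiser has $\omega=O(1/D)$. In this range, the bound on second derivatives following \eqref{eq:second} gives
\[
\Psi(p)=D-\tfrac12D\omega^2+\phi(e\cdot u)+\phi(e\cdot u')-\omega\,v\cdot(o+o')+O(D^{-2}).
\]
Now maximise over $v$ and $\omega$.
\end{proof}

Let a chain with $k=d-2$ be given. Write $\R^d=\R\nu\oplus\R^{k+1}$, with $\nu$ a unit vector, and let $\eta>0$ be a small rational number. Set $f_0=0$ and $f_i=-h_i-f_{i-1}$ for $1\leq i\leq N$. For $0\leq i\leq N$, define the rational unit vectors
\[
e_i=\frac{(-1)^i(4-\eta^2|f_i|^2)\,\nu+4\eta f_i}{4+\eta^2|f_i|^2}=(-1)^i\nu+\eta f_i+O(\eta^2).
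\]
The waypoints $x_0=0,x_1,\ldots,x_{N+1}$ are given by $x_{i+1}=x_i+D_ie_i$, where
\[
D_0=\eta^{-2},\qquad D_i=\frac1{2\eta J_i}\quad(1\leq i<N),\qquad D_N=3\eta^{-2}.
\]
They form a zigzag along $\nu$. In the rest of this section, implied constants are bounded by a fixed polynomial in $N$ and the largest of the numbers $J_i$, $1/J_i$ and $|h_i|$, and $1/\eta$ exceeds such a polynomial. In particular, the closing leg of a tour has length $D_{N+1}\geq\eta^{-2}$. Denote its direction by $e_{N+1}$.

\begin{proposition}\label{pro:embed}
The length of a shortest route through these waypoints is
\[
L_0+\eta\min E+O(\eta^2).
\]
For paths, $L_0=\sum_{i=0}^ND_i+N(\pi-2)$. For tours, $L_0$ has the additional terms $D_{N+1}+g(e_N,e_{N+1})+g(e_{N+1},e_0)$.
\end{proposition}

\begin{proof}
A route with headings $u_i$ has length at least $\sum\lambda_i$, which we expand by Lemma \ref{lem:expand}. For $1\leq i\leq N$, write $u_i=s_i\nu+\sqrt{1-s_i^2}\,w_i$ with $w_i$ a rotor. The numbers $e_{i-1}\cdot u_i$ and $e_i\cdot u_i$ have the form $\pm s_i+O(\eta)$, and $e_{i-1}+e_i=-\eta h_i+O(\eta^2)$. Since $\phi(0)=\pi/2-1$ and $t(0)=1$, inequality \eqref{eq:strong} gives
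\begin{equation}\label{eq:vertex}
\phi(e_{i-1}\cdot u_i)+\phi(e_i\cdot u_i)\geq\pi-2+\eta\,h_i\cdot w_i+\tfrac34s_i^2-O(\eta|s_i|+\eta^2).
\end{equation}
As $t(c)=1+O(|c|)$, both vectors $o$ at $x_i$ equal $w_i+O(|s_i|+\eta)$. For $1\leq i<N$, the term $|o+o'|^2/(2D_i)$ of the $i$th leg is therefore
\[
\eta J_i|w_i+w_{i+1}|^2+O(\eta|s_i|+\eta|s_{i+1}|+\eta^2).
\]
For the other legs it is $O(\eta^2)$. The terms involving $\phi$ at $x_0$ and $x_{N+1}$ are nonnegative for a path, and are bounded below by \eqref{eq:corner} for a tour. Finally, $\frac34s_i^2-O(\eta|s_i|)\geq-O(\eta^2)$. Summing proves the lower bound.

For the upper bound, let $w$ minimise $E$ and take $u_i=w_i$ for $1\leq i\leq N$. At $x_0$ and $x_{N+1}$, use the direction of the adjacent chord for a path, and a minimiser in \eqref{eq:corner} for a tour. Then $s_i=0$, and \eqref{eq:vertex} is an equality up to $O(\eta^2)$. At each end of each leg, $c\geq-O(\eta)>-1/2$. By Lemma \ref{lem:leg}, a route of length $\sum\lambda_i$ exists.
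\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hard}]
Apply the construction to the chain of Proposition \ref{pro:chain}. For $1\leq i<j\leq N$,
\[
\nu\cdot(x_j-x_i)=\frac1{2\eta}\sum_{i\leq l<j}\frac{(-1)^l}{J_l}+O(\eta),
\]
and the sum is a nonzero rational number with polynomially many bits. Each of $x_0$ and $x_{N+1}$ is at least $\eta^{-2}/2$ from every other waypoint. We can therefore choose $\eta$, with polynomially many bits, so that any two waypoints are at least $s$ apart and the error in Proposition \ref{pro:embed} is less than $\eta(E_1-E_0)/4$.

Compute a rational number $B$ within $\eta(E_1-E_0)/4$ of $L_0+\eta(E_0+E_1)/2$. There is a route of length at most $B$ if and only if the formula is satisfiable. This proves NP-hardness.

The number of waypoints is $N+2$, which is at most linear in the number of clauses. By the sparsification lemma \cite{IPZ}, the exponential time hypothesis excludes algorithms for $3$-SAT which are subexponential in the number of clauses. The last assertion follows.
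\end{proof}

\begin{remark}\label{rem:leave}
Proposition \ref{pro:embed} also holds for $d=2$. Take $N=2$, $J_1=1$ and $h_1=h_2=b$, a unit vector. The four waypoints lie in the plane spanned by $\nu$ and $b$. In that plane, $w_i=\pm b$ and $\min E=0$. In $\R^3$ we can arrange $w_1+w_2=-b/2$, and $\min E=-1/4$. So for small $\eta$ the shortest route through these coplanar waypoints is not planar.
\end{remark}

\section{Closer waypoints without hairpins}\label{sec:hairpin}
Without hairpins, no spare dimension is needed, and we can optimise the tensions instead of the headings. Let all $D_i>2\sqrt2$, put $e_i=\Delta_i/D_i$, and let $C_i$ be the cap of unit vectors within angle $\omega_i=\arcsin(2/D_i)$ of $e_i$. For $p\in\prod_iC_i$, define
\[
\Phi(p)=\sum_ip_i\cdot\Delta_i+\sum_ig(p_{i-1},p_i),
\]
where the second sum is over the waypoints at which two legs meet.

\begin{proposition}\label{pro:dual}
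If there is no hairpin, then the length of a shortest route is $\max\Phi$. As a function of the coordinates $b_i=p_i-(p_i\cdot e_i)e_i$, which range over balls, $\Phi$ is strongly concave with modulus $\min_iD_i-2\sqrt2$.
\end{proposition}

\begin{proof}
On $C_i$ we have $p_i\cdot\Delta_i\geq\sqrt{D_i^2-4}>2$. By Lemma \ref{lem:lower} and \eqref{eq:corner}, every route has length at least $\Phi(p)$.

As there is no hairpin, $p_{i-1}\neq-p_i$ on the caps. Let $u_i$ be their bisector, and put $c_i=p_i\cdot u_i>0$ and $t_i=t(c_i)$. At an end of a path, let $u_i$ be the adjacent vector $p$, so that $c_i=1$ and $t_i=0$. The gradient of $\Phi$ with respect to $p_i$ is the component of $\Delta_i-t_iu_i-t_{i+1}u_{i+1}$ orthogonal to $p_i$. The last two terms contribute vectors of norms $1-c_i<1$ and $1-c_{i+1}<1$. On the boundary of $C_i$, the first term contributes an inward normal of norm $2$. Hence a maximiser of $\Phi$ is interior, and the gradients vanish there. The second part of Lemma \ref{lem:lower} gives a route of length $\max\Phi$.

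For concavity, fix $p$ and the corresponding headings $u_i$. The function $\sum_i\Psi_i$ is at least $\Phi$, agrees with it at $p$, and is twice continuously differentiable near $p$. It suffices to bound its second derivative at $p$. Consider one leg and drop the index. Let $b$ move along a line at constant speed, and put $z=p\cdot e$. Then $\ddot p=-|\dot p|^2e/z$. We have
\[
(\dot p\cdot u)^2\leq|\dot p|^2(1-c^2),\qquad e\cdot u\leq zc+\sqrt{1-z^2}\sqrt{1-c^2},
\]
and $t\sqrt{1-c^2}=1-c\leq1$. By \eqref{eq:second}, the second derivative of $\phi(p\cdot u)$ is at most
\[
\frac{|\dot p|^2}{z}\bigl(z+\sqrt{1-z^2}\bigr)\leq\frac{\sqrt2\,|\dot p|^2}{z}.
\]
That of $p\cdot\Delta$ is $-D|\dot p|^2/z$. So the second derivative of $\Psi$ is at most $-(D-2\sqrt2)|\dot b|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hairpin}]
The positive numbers $D_i-2\sqrt2$, $\sqrt{D_i^2-4}-2$ and $\sin(\angle x_{i-1}x_ix_{i+1}-\omega_{i-1}-\omega_i)$ are algebraic, of bounded degree and polynomial bit size. They are therefore no smaller than $2^{-P}$, where $P$ is polynomial in the input size. The last of them bounds $|p_{i-1}+p_i|$ from below on the caps. Hence the gradient of $\Phi$ has a Lipschitz constant with polynomially many bits.

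By strong concavity, the ellipsoid method, used as in Section \ref{sec:convex}, finds a point $p$ of the caps within any prescribed distance of the maximiser, in time polynomial in the input size and the number of bits required. In particular, we can make the gradients $v_i$ at $p$ as small as needed below.

At each $x_i$, place the arc of unit radius which turns from $p_{i-1}$ to $p_i$ and has midpoint $x_i$, omitting it at the ends of a path. The displacement from the end of one arc to the start of the next is $r_ip_i+v_i$, where $r_i\geq\sqrt{D_i^2-4}-2$. If $v_i=0$, bridge it by a segment. Otherwise use two opposite arcs of radius $(r_i^2+|v_i|^2)/(4|v_i|)$. When $|v_i|\leq\min(r_i,r_i^2/4,\epsilon/n)$, this bridge is admissible and has length at most $r_i+|v_i|$. The resulting route has length at most $\Phi(p)+\epsilon$, which is within $\epsilon$ of the minimum by Proposition \ref{pro:dual}.
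\end{proof}

\end{document}
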